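\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\def\C{{\mathbb C}}
\def\N{{\mathbb N}}
\def\R{{\mathbb R}}
\def\I{{\mathfrak S}}
\def\vp{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[Orthogonality and stability for phase retrieval]{Orthogonality and stability for phase retrieval in normed spaces and operator ideals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The optimal stability constant for phase retrieval by a frame of a Hilbert space is determined by orthogonal pairs. The known extension to complex Banach lattices loses a factor of up to $\sqrt2$. We prove a reduction with no loss in every normed space, where two vectors are called orthogonal if the phase which best aligns them is not unique. It holds for lattice valued measurements and for operator valued measurements modulo unitaries. We also show that the exact cost of testing only pairs with separation $\sigma\leq 1/\sqrt2$ is $(1-\sigma^2)^{-1/2}$. When operator valued measurements are compared through their moduli in the Schatten class $S_p$, a loss is unavoidable. We prove that its order is $\min\{p^2/(p-1),\log\log R\}$, where $R$ bounds the condition number on orthogonal pairs.
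\end{abstract}

\maketitle

\section{Introduction}

A family $(x_t)_{t\in\Omega}$ in a Hilbert space $H$ is a {\em continuous frame} when its {\em analysis operator} $\Theta x=(\langle x,x_t\rangle)_{t\in\Omega}$ is an isomorphic embedding of $H$ into $L_2(\Omega)$. Phase retrieval is the problem of recovering $x$ from $|\Theta x|$, up to a unimodular scalar. For vectors $x,y$ in a real or complex normed space $E$, put
$$d(x,y)=\min_{|\lambda|=1}\|x-\lambda y\|\qquad\textrm{and}\qquad d^+(x,y)=\max_{|\lambda|=1}\|x-\lambda y\|.$$
The frame does {\em $C$-stable phase retrieval} if
\begin{equation}\label{E:intro}
d(x,y)\leq C\big\||\Theta x|-|\Theta y|\big\|\qquad\textrm{for all }x,y\in H.
\end{equation}

Alharbi, Alshabhi, Freeman, and Ghoreishi \cite[Theorem 1.1]{AAFG} proved that if \eqref{E:intro} holds for orthogonal pairs, then it holds for all pairs with the same constant. Freeman, Oikhberg, Pineau, and Taylor \cite[Section 3.2]{FOPT} carried this reduction to subspaces of Banach lattices, and their version has become a basic tool \cite{ADRT,CGH}. They replace the norm on $\spn\{x,y\}$ by a Euclidean norm. This produces a well separated pair, but costs a factor of up to $\sqrt2$ in the stability constant. For real lattices the exact constant is described by almost disjoint pairs \cite[Proposition 3.4]{Bi}, a description which fails for complex scalars. Needell, Plan, Szczepanski, and Y{\i}lmaz \cite[Theorem 1.9(2)]{NPSY} recently obtained a reduction with no loss for the measurements $\langle A_jx,x\rangle^{1/2}$, where the $A_j$ are positive operators on a Hilbert space. All of these measurements are families of scalars. In cryo-electron microscopy one instead observes moduli $|X|=(X^*X)^{1/2}$ of matrices. For that problem Amir, Bendory, Dym, and Edidin \cite[Corollary 3.5]{ABDE} proved by compactness that uniqueness on a finite dimensional subspace implies stability.

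We give a reduction with no loss which requires neither an inner product nor scalar measurements. We call $x,y\in E$ {\em orthogonal} if the minimum defining $d(x,y)$ is attained at more than one $\lambda$. In a Hilbert space this means $\langle x,y\rangle=0$, and in a real normed space it is the isosceles orthogonality of James \cite{Ja}. We call the pair {\em $\sigma$-separated} if $d(x,y)\geq\sigma d^+(x,y)$. This implies that $d(x,y)\geq\sigma\max(\|x\|,\|y\|)$.

The distance between the measurements of $x$ and $y$ will be a function $\rho:E\times E\to[0,\infty)$. We call $\rho$ {\em admissible} if
\begin{align}
\rho(\lambda x,\mu y)&=\rho(x,y)&&\textrm{for all }|\lambda|=|\mu|=1,\label{E:A1}\\
\rho(ax+by,bx+ay)&\leq(|a|+|b|)\rho(x,y)&&\textrm{for all }a,b\in\R.\label{E:A2}
\end{align}
In Section \ref{S:meas} we show that $\||Tx|-|Ty|\|$ is admissible for every linear map $T$ into a Banach lattice. So is the Procrustes distance $\inf_U\|Tx-UTy\|$, where $T$ is operator valued, $U$ is unitary, and the norm is unitarily invariant. Let $C(\rho)$ be the least constant such that $d\leq C\rho$, with $C(\rho)=\infty$ if there is none. Define $C_\perp(\rho)$ in the same way using only orthogonal pairs, and $C_\sigma(\rho)$ using only $\sigma$-separated pairs. Our main result is proved in Section \ref{S:ortho}.

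\begin{thm}\label{T:Imain}
Let $E$ be a real or complex normed space, let $x,y\in E$, and let $0<\sigma\leq1/\sqrt2$. There is an orthogonal, $\sigma$-separated pair $x_o,y_o\in\spn\{x,y\}$ such that for every admissible $\rho$,
$$d(x_o,y_o)\geq\sqrt{1-\sigma^2}\,d(x,y)\qquad\textrm{and}\qquad\rho(x_o,y_o)\leq\rho(x,y).$$
Consequently,
\begin{equation}\label{E:const}
C(\rho)=C_\perp(\rho)\qquad\textrm{and}\qquad C(\rho)\leq\frac{C_\sigma(\rho)}{\sqrt{1-\sigma^2}}.
\end{equation}
The last factor is optimal for every such $\sigma$, and no finite factor works when $1/\sqrt2<\sigma\leq1$. Both statements hold already for two dimensional subspaces of complex $\ell_\infty^4$.
\end{thm}

The equality in \eqref{E:const} contains the reductions of \cite{AAFG} and \cite[Theorem 1.9(2)]{NPSY}, and it removes the loss in \cite{FOPT}. In Section \ref{S:group} we extend it from scalar phases to compact groups of phases.

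For operator valued $T$ one may also compare the moduli directly, using
$$\delta_T(x,y)=\big\||Tx|-|Ty|\big\|.$$
This function need not be admissible. We write $C(T)$ and $C_\perp(T)$ for its stability constants on all pairs and on orthogonal pairs. In Section \ref{S:op} we determine how far apart they can be. Below, $S_p$ is the Schatten class, $S_\infty$ is the space of compact operators, and $p^2/(p-1)=\infty$ for $p\in\{1,\infty\}$.

\begin{thm}\label{T:Iop}
For $1\leq p\leq\infty$ and $R\geq16$, let $\kappa_p(R)$ be the supremum of $C(T)/C_\perp(T)$ over all non-zero bounded linear maps $T$ from a normed space into $S_p$ with $\|T\|C_\perp(T)\leq R$. There is an absolute constant $K$ such that
$$K^{-1}\min\Big\{\frac{p^2}{p-1},\log\log R\Big\}\leq\kappa_p(R)\leq K\min\Big\{\frac{p^2}{p-1},\log\log R\Big\}.$$
\end{thm}

For a general unitarily invariant norm, we show that $C(T)/C_\perp(T)$ is uniformly bounded if and only if triangular truncation is bounded. We leave open the exact value of $\sup_R\kappa_p(R)$ for fixed $1<p<\infty$.

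\section{Measurements and stability}\label{S:meas}

The proof in \cite{AAFG} rests on the monotonicity of the difference of the magnitudes along the path $(x-r(x+y),y-r(x+y))$. Condition \eqref{E:A2} is modeled on that fact. We verify it with a M\"obius transformation of the unknown phase, which works equally well when the phase is a unitary operator.

\begin{prop}\label{P:adm}
Let $E$ be a normed space. The following functions are admissible, where all spaces and algebras are over the scalar field of $E$.
\begin{enumerate}
\item $\rho(x,y)=\inf\{\|Tx-UTy\|:U\in\mathcal A\textrm{ unitary}\}$, where $\mathcal A$ is a unital $C^*$-algebra and $T$ is a linear map into a normed unital left $\mathcal A$-module on which the unitaries act isometrically.
\item $\rho(x,y)=\||Tx|-|Ty|\|$, where $T$ is a linear map into a Banach lattice.
\item $\rho(x,y)=\|(\|T_tx\|-\|T_ty\|)_{t\in\Omega}\|_Z$, where $Z$ is a Banach lattice of functions on $\Omega$, each $T_t$ is a linear map into a Hilbert space, and $(\|T_tx\|)_{t\in\Omega}\in Z$ for all $x\in E$.
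\end{enumerate}
\end{prop}

\begin{proof}
Condition \eqref{E:A1} is clear in each case. For (1), let $X=Tx$ and $Y=Ty$. If $|a|=|b|$ then $aX+bY=\pm(bX+aY)$, and the left side of \eqref{E:A2} is $0$. Suppose that $|a|\neq|b|$ and let $U$ be unitary. The elements $a+bU$ and $aU+b$ are invertible, and
$$(a+bU)^*(a+bU)=a^2+b^2+ab(U+U^*)=(aU+b)^*(aU+b).$$
Hence $V=(aU+b)(a+bU)^{-1}$ is unitary. The relation $V(a+bU)=aU+b$ can be written as $aV-b=(a-bV)U$. Therefore
\begin{equation}\label{E:mobius}
(aX+bY)-V(bX+aY)=(a-bV)(X-UY).
\end{equation}
The right side has norm at most $(|a|+|b|)\|X-UY\|$. Taking the infimum over $U$ proves (1).

Now apply (1) to a Hilbert space, viewed as a module over its bounded operators. As $\inf_U\|\xi-U\zeta\|=|\|\xi\|-\|\zeta\||$, we obtain
$$\big|\|a\xi+b\zeta\|-\|b\xi+a\zeta\|\big|\leq(|a|+|b|)\big|\|\xi\|-\|\zeta\|\big|.$$
This proves (3). It also proves (2), because Kakutani's theorem identifies the ideal generated by $|Tx|+|Ty|$ with a lattice of continuous functions, where the scalar inequality may be applied pointwise.
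\end{proof}

Case (3) includes phase retrieval by projections. With $T_j=A_j^{1/2}$, it also includes the measurements by positive operators in \cite{NPSY}.

\section{Orthogonality and stability in normed spaces}\label{S:ortho}

Conditions \eqref{E:A1} and \eqref{E:A2} provide two operations which do not increase any admissible $\rho$. We may multiply $x$ and $y$ by unimodular scalars. We may also set $u=x+y$ and $v=x-y$, and replace $(x,y)$ by
\begin{equation}\label{E:move}
\Big(\frac{su+tv}2,\frac{su-tv}2\Big)\qquad\textrm{for }0\leq s,t\leq1.
\end{equation}
Indeed, this is \eqref{E:A2} with $a=(s+t)/2$ and $b=(s-t)/2$, so that $|a|+|b|=\max(s,t)$.

These operations have a simple geometric meaning. Suppose that $E$ is complex and that $x,y$ are linearly independent. Let $\Pi$ be the real span of $v$ and $iu$, and let $q$ be the quadratic form on $\Pi$ for which these two vectors are orthonormal. We call $\Pi$ and $q$ the {\em plane} and the {\em form} of the pair. Let
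\begin{equation}\label{E:w}
w(\theta)=e^{-i\theta}x-e^{i\theta}y=(\cos\theta)v-(\sin\theta)iu.
\end{equation}
As $\theta$ runs through $[0,\pi)$, the points $\pm w(\theta)$ cover the ellipse $\{q=1\}$ once and $e^{2i\theta}$ covers the unit circle once. Since $\|w(\theta)\|=\|x-e^{2i\theta}y\|$, we have
\begin{equation}\label{E:form}
d(x,y)^2q(w)\leq\|w\|^2\leq d^+(x,y)^2q(w)\qquad\textrm{for all }w\in\Pi,
\end{equation}
and both constants are optimal. The pair is orthogonal if and only if equality holds on the left at two linearly independent vectors of the real plane $\Pi$.

\begin{lem}\label{L:ellipse}
Let $x,y$ be linearly independent vectors in a complex normed space, with plane $\Pi$ and form $q$. Every quadratic form $q'\geq q$ on $\Pi$ is the form of a pair $x',y'\in\spn\{x,y\}$ such that $\rho(x',y')\leq\rho(x,y)$ for all admissible $\rho$.
\end{lem}

\begin{proof}
Replacing $(x,y)$ by $(e^{-i\theta_0}x,e^{i\theta_0}y)$ changes $w(\theta)$ to $w(\theta+\theta_0)$. This preserves $\Pi$ and $q$, and rotates the $q$-orthonormal basis $(v,-iu)$ by $\theta_0$. By the spectral theorem we may thus assume that $v$ and $iu$ are also $q'$-orthogonal. Now apply \eqref{E:move} with $s=q'(iu)^{-1/2}$ and $t=q'(v)^{-1/2}$, both of which lie in $(0,1]$.
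\end{proof}

It remains to choose a good form $q'$. We use John's method of maximizing a determinant \cite{Jo}, with an added constraint from below. The case $\sigma=1/\sqrt2$ of the next lemma is John's theorem in the plane.

\begin{lem}\label{L:john}
Let $\Pi$ be a two dimensional real normed space, let $q\leq\|\cdot\|^2$ be a positive definite quadratic form, and let $0<\sigma\leq1/\sqrt2$. There is a quadratic form $P$ such that
$$(1-\sigma^2)q\leq P\qquad\textrm{and}\qquad\sigma^2\|\cdot\|^2\leq P\leq\|\cdot\|^2,$$
and $P(w)=\|w\|^2$ holds at two linearly independent vectors.
\end{lem}

\begin{proof}
Let $P$ maximize the determinant on the non-empty compact set
$$\mathcal K=\{P:(1-\sigma^2)q\leq P\leq\|\cdot\|^2\}.$$
From now on, inner products, traces, and determinants refer to the Euclidean structure given by $P$. The compact set $\Gamma=\{w:\|w\|=P(w)=1\}$ is non-empty, since otherwise $(1+t)P\in\mathcal K$ for small $t>0$. Let $r=P-(1-\sigma^2)q$. Then $0\leq r\leq P$, and $r\geq\sigma^2$ on $\Gamma$. In particular $r\neq0$.

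Set $k=\sigma^2P$ if $r$ has rank two, and $k=r$ if $r$ has rank one. In both cases,
$$k\geq\sigma^2\textrm{ on }\Gamma,\qquad\tr k\leq1,\qquad r-tk\geq0\textrm{ for small }t>0.$$
We claim that
\begin{equation}\label{E:claim}
\max_{w\in\Gamma}|\langle w,e\rangle|\geq\sigma\qquad\textrm{whenever }P(e)=1.
\end{equation}
If this fails for some $e$, choose $0<c<1$ with $\langle w,e\rangle^2<c\sigma^2$ on $\Gamma$, and let $h=\langle\cdot,e\rangle^2-ck$. Then $h<0$ on a neighborhood of $\Gamma$ in the unit sphere of $\|\cdot\|$. On the rest of that sphere, $P$ is bounded by a constant less than $1$. Hence $P+th\leq\|\cdot\|^2$ for small $t>0$. Also $r+th\geq r-tck\geq0$ for small $t>0$, so $P+th\in\mathcal K$. However, $\det(P+th)=1+t\tr h+O(t^2)$ and $\tr h\geq1-c>0$. This contradicts the choice of $P$ and proves \eqref{E:claim}.

By \eqref{E:claim}, the set $\Gamma$ spans $\Pi$. Moreover, the unit ball of $\|\cdot\|$ contains $\Gamma=-\Gamma$, so its support function is at least $\sigma$ in every direction. It therefore contains the disc $\{P\leq\sigma^2\}$, which means that $\sigma^2\|\cdot\|^2\leq P$.
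\end{proof}

We can now prove the positive part of Theorem \ref{T:Imain}.

\begin{thm}\label{T:main}
Let $E$ be a normed space, let $x,y\in E$, and let $0<\sigma\leq1/\sqrt2$. There is an orthogonal, $\sigma$-separated pair $x_o,y_o\in\spn\{x,y\}$ with $d(x_o,y_o)\geq\sqrt{1-\sigma^2}\,d(x,y)$ and $\rho(x_o,y_o)\leq\rho(x,y)$ for all admissible $\rho$. If $E$ is real, or if $\spn\{x,y\}$ is a Hilbert space, then we may arrange that $d^+(x_o,y_o)=d(x_o,y_o)=d(x,y)$. Furthermore, \eqref{E:const} holds for every admissible $\rho$.
\end{thm}

\begin{proof}
If $d(x,y)=0$ we take $x_o=y_o=0$. Admissible functions are positively homogeneous by \eqref{E:A2}, so we may otherwise assume that $d(x,y)=\|x-y\|=1$.

In the two special cases we use the same pair as \cite{AAFG}, namely \eqref{E:move} with $t=1$ and $s=1/\|u\|$. Then $\|x_o\pm y_o\|=1$, which settles the real case. In the Hilbert case $\langle x,y\rangle\geq0$, so $\langle u,v\rangle$ is real and $4\langle x_o,y_o\rangle=s^2\|u\|^2-\|v\|^2=0$. Hence $\|x_o-\lambda y_o\|=1$ for all $|\lambda|=1$.

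A one dimensional normed space is a Hilbert space. Thus in the remaining case $E$ is complex and $x,y$ are linearly independent. Their form satisfies $q\leq\|\cdot\|^2$ by \eqref{E:form}. Take $P$ from Lemma \ref{L:john}, and let $x_o,y_o$ be given by Lemma \ref{L:ellipse} for $q'=P/(1-\sigma^2)\geq q$. On $\Pi$ we have
$$(1-\sigma^2)q'\leq\|\cdot\|^2\leq\sigma^{-2}(1-\sigma^2)q',$$
with equality on the left at two linearly independent vectors. Therefore $d(x_o,y_o)=\sqrt{1-\sigma^2}$, and the pair is orthogonal and $\sigma$-separated.

Finally, if $d\leq C\rho$ holds for all pairs which are both orthogonal and $\sigma$-separated, then for all $x,y\in E$,
$$\sqrt{1-\sigma^2}\,d(x,y)\leq d(x_o,y_o)\leq C\rho(x_o,y_o)\leq C\rho(x,y).$$
This gives the inequality in \eqref{E:const}. Taking $C=C_\perp(\rho)$ and letting $\sigma\to0$ gives the equality.
\end{proof}

The next example completes the proof of Theorem \ref{T:Imain}.

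\begin{prop}\label{P:sharp}
For $0\leq\eta\leq1/2$, define an isometric embedding of complex $\ell_\infty^2$ into $\ell_\infty^4$ by
$$T_\eta(a,b)=\big(a,\,b,\,(a+ib)/2,\,\eta(a+b)\big),$$
and let $\rho_\eta(x,y)=\||T_\eta x|-|T_\eta y|\|_\infty$. If $0<\sigma\leq1/\sqrt2$ then
$$\lim_{\eta\to0^+}\frac{C(\rho_\eta)}{C_\sigma(\rho_\eta)}=\frac1{\sqrt{1-\sigma^2}}.$$
If $1/\sqrt2<\sigma\leq1$ then $C_\sigma(\rho_0)<\infty=C(\rho_0)$.
\end{prop}

\begin{proof}
For $x=(t,1)$ and $y=(t,-1)$ with $t\geq1$ we have $\rho_\eta(x,y)=2\eta$, while
$$d(x,y)=\min_{|\lambda|=1}\max(t|1-\lambda|,|1+\lambda|)\longrightarrow2\qquad\textrm{as }t\to\infty.$$
Thus $C(\rho_\eta)\geq1/\eta$ for $\eta>0$, and $C(\rho_0)=\infty$.

Let $\mathcal X$ be the compact set of $\sigma$-separated pairs with $d(x,y)=1$. Put $\varphi(a,b)=a+b$ and $\rho'(x,y)=||\varphi(x)|-|\varphi(y)||$. We claim that if $(x,y)\in\mathcal X$ and $\rho_0(x,y)=0$, then
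\begin{equation}\label{E:sharp}
\sigma^2\leq1/2\qquad\textrm{and}\qquad\rho'(x,y)\geq(1-\sigma^2)^{-1/2}.
\end{equation}
Such $x$ and $y$ are linearly independent, as $\|x\|=\|y\|$ and $d(x,y)>0$. Let $\Pi$ and $q$ be their plane and form. By \eqref{E:w}, every complex linear functional $\psi$ satisfies
\begin{equation}\label{E:axis}
\big||\psi(x)|-|\psi(y)|\big|=\min\{|\psi(w)|:w\in\Pi,\ q(w)=1\}.
\end{equation}
Hence each of the functionals $a$, $b$, and $a+ib$ maps $\Pi$ into a real line. The first two show that $\Pi=L_1\times L_2$ for real lines $L_1,L_2\subseteq\C$, and the third shows that $L_1=iL_2$. So $\Pi=\{\mu(i\alpha,\beta):\alpha,\beta\in\R\}$ for some $|\mu|=1$. In these coordinates $\|w\|=\max(|\alpha|,|\beta|)$ and $|\varphi(w)|^2=\alpha^2+\beta^2$.

Write $q=q_{11}\alpha^2+2q_{12}\alpha\beta+q_{22}\beta^2$. By \eqref{E:form} we have $\sigma^2\|\cdot\|^2\leq q\leq\|\cdot\|^2$, and so
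$$q_{11},q_{22}\geq\sigma^2\qquad\textrm{and}\qquad q_{11}+q_{22}+2|q_{12}|\leq1.$$
It follows that $\sigma^2\leq1/2$, and that the largest eigenvalue of $q$ is at most $\max(q_{11},q_{22})+|q_{12}|\leq1-\sigma^2$. Together with \eqref{E:axis}, this proves \eqref{E:sharp}.

If $\sigma>1/\sqrt2$, then $\rho_0>0$ on $\mathcal X$, and so $C_\sigma(\rho_0)<\infty$. If $\sigma\leq1/\sqrt2$, then compactness and \eqref{E:sharp} give
$$\liminf_{\eta\to0^+}\frac1{\eta C_\sigma(\rho_\eta)}=\liminf_{\eta\to0^+}\min_{\mathcal X}\max(\rho_0/\eta,\rho')\geq(1-\sigma^2)^{-1/2}.$$
The result now follows from $C(\rho_\eta)\geq1/\eta$ and \eqref{E:const}.
\end{proof}

We record two consequences of Theorem \ref{T:main}. The first is that in a sufficiently convex space, a fixed amount of separation costs nothing.

\begin{cor}\label{C:convex}
Suppose that $0<c\leq1$ and that
$$\|m+h\|^2+\|m-h\|^2\geq2\|m\|^2+2c\|h\|^2\qquad\textrm{for all }m,h\in E.$$
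Then $C(\rho)=C_\sigma(\rho)$ for $\sigma=\sqrt{c/2}$ and every admissible $\rho$.
\end{cor}

By \cite{BCL}, the hypothesis holds with $c=p-1$ for all subspaces of $L_p$ and of $S_p$ when $1<p\leq2$.

\begin{proof}
By \eqref{E:const}, it suffices to show that every orthogonal pair is $\sigma$-separated. An orthogonal pair has $d=d^+$ if $E$ is real or if the pair is linearly dependent. Otherwise, normalize so that $d(x,y)=1$, and choose linearly independent $w_1,w_2\in\Pi$ with $q(w_j)=\|w_j\|=1$. The vectors $m=(w_1+w_2)/2$ and $h=(w_1-w_2)/2$ are $q$-orthogonal, and
$$q(m)+q(h)=1\geq\|m\|^2+c\|h\|^2\geq q(m)+c\|h\|^2.$$
Thus $c\|h\|^2\leq q(h)$, and by symmetry $c\|m\|^2\leq q(m)$. For $\alpha,\beta\in\R$ we get
$$\|\alpha m+\beta h\|^2\leq2\alpha^2\|m\|^2+2\beta^2\|h\|^2\leq(2/c)\,q(\alpha m+\beta h).$$
Hence $d^+(x,y)\leq\sqrt{2/c}$.
\end{proof}

The second consequence uses non-commuting phases. A {\em quantum channel} is a map $\mathcal N(X)=\sum_{j=1}^mK_jXK_j^*$ between matrix algebras with $\sum_jK_j^*K_j=I$. The {\em fidelity} of two positive matrices is $F(A,B)=\|A^{1/2}B^{1/2}\|_1$.

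\begin{cor}\label{C:channel}
Let $\mathcal N$ be a quantum channel on the $n\times n$ matrices, where $n\geq2$. Let $f$ be the maximum of $F(\mathcal N(xx^*),\mathcal N(yy^*))$ over orthonormal pairs $x,y\in\C^n$. Then for all unit vectors $x,y\in\C^n$,
$$F(\mathcal N(xx^*),\mathcal N(yy^*))\leq f+(1-f)|\langle x,y\rangle|.$$
\end{cor}

\begin{proof}
Let $Tx$ be the matrix whose $j$th row is the transpose of $K_jx$. Then $(Tx)^*Tx$ is the entrywise conjugate of $\mathcal N(xx^*)$. For any matrices $X,Y$ of the same size we have $\max_U\operatorname{Re}\tr(X^*UY)=\|YX^*\|_1=F(X^*X,Y^*Y)$. Hence the admissible function $\rho(x,y)=\min_U\|Tx-UTy\|_2$ satisfies
$$\rho(x,y)^2=\|x\|^2+\|y\|^2-2F(\mathcal N(xx^*),\mathcal N(yy^*)).$$
For orthogonal $x,y$ this is at least $\|x\|^2+\|y\|^2-2f\|x\|\|y\|\geq(1-f)d(x,y)^2$. By Theorem \ref{T:main}, the inequality $\rho^2\geq(1-f)d^2$ holds for all pairs. For unit vectors $d(x,y)^2=2-2|\langle x,y\rangle|$, and the result follows.
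\end{proof}

The erasure channel $\mathcal N(X)=(1-f)X\oplus f\tr X$ gives equality in Corollary \ref{C:channel} for every pair of unit vectors.

\section{Orthogonality and stability for groups of phases}\label{S:group}

In some problems the unavoidable ambiguity is larger than a scalar. Let $G$ be a compact group of linear isometries of a normed space $E$ which acts continuously. Assume that $-I\in G$ and that every orbit spans a finite dimensional subspace. Put $d_G(x,y)=\min_{g\in G}\|x-gy\|$, and call $x,y$ {\em $G$-orthogonal} if this minimum is attained at more than one $g$.

\begin{thm}\label{T:group}
Let $\rho:E\times E\to[0,\infty)$ be a continuous function which satisfies \eqref{E:A2} and $\rho(gx,hy)=\rho(x,y)$ for all $g,h\in G$. If $d_G\leq C\rho$ holds for all $G$-orthogonal pairs, then it holds for all pairs.
\end{thm}

\begin{proof}
Fix $x_0,y_0\in E$ with $d_G(x_0,y_0)>0$. They lie in a finite dimensional invariant subspace $E_0$, which carries a $G$-invariant Euclidean norm $|\cdot|$. Let $\eta>0$ be small enough that
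$$\Phi(x,y)=d_G(x,y)-\eta(|x|^2+|y|^2)$$
is positive at $(x_0,y_0)$. As $\Phi$ tends to $-\infty$ at infinity, it attains a maximum on the closed set $\mathcal X=\{(x,y)\in E_0\times E_0:\rho(x,y)\leq\rho(x_0,y_0)\}$. We claim that a maximizing pair $(x,y)$ is $G$-orthogonal.

Suppose not. After replacing $y$ by a point of its orbit, we may assume that $I$ is the only minimizer of $\|x-gy\|$. The vector $u=x+y$ is non-zero, because $-I\in G$ and $d_G(x,y)>0$. For $0<t<1$, the pair $(x_t,y_t)=(x-tu,y-tu)$ lies in $\mathcal X$ by \eqref{E:A2}. Let $g_t$ minimize $\|x_t-gy_t\|$. By compactness and uniqueness, $g_t\to I$ as $t\to0$. Therefore
$$d_G(x_t,y_t)\geq\|x-g_ty\|-t\|u-g_tu\|\geq d_G(x,y)-o(t).$$
On the other hand, $|x_t|^2+|y_t|^2=|x|^2+|y|^2-2t(1-t)|u|^2$. Thus $\Phi(x_t,y_t)>\Phi(x,y)$ for small $t>0$, which is a contradiction.

We conclude that $\Phi(x_0,y_0)\leq d_G(x,y)\leq C\rho(x,y)\leq C\rho(x_0,y_0)$. Letting $\eta\to0$ finishes the proof.
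\end{proof}

For example, let $G=U(r)$ act on $H^r$ by mixing the components, where $H$ is a complex Hilbert space. This is the setting for recovering a positive operator $\sum_{j=1}^rx_jx_j^*$ of rank at most $r$. The minimizers correspond to the unitary polar factors of the matrix $(\langle x_i,y_j\rangle)_{i,j=1}^r$. So a pair is $G$-orthogonal exactly when this matrix is singular, and such pairs determine the optimal stability constant.

\section{Orthogonality and stability in operator ideals}\label{S:op}

Fix a unitarily invariant norm $\|\cdot\|$ on the finite rank operators on complex $\ell_2$, normalized so that rank one projections have norm $1$. Its completion $\I$ is an ideal of compact operators in which the finite matrices are dense. We will use that $\|X\|_\infty\leq\|X\|=\|X^*\|\leq\|X\|_1$ and $\|AXB\|\leq\|A\|_\infty\|X\|\|B\|_\infty$. In this section, $K$ denotes absolute constants which may change from line to line.

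Let $\tau_n$ be the norm of the triangular truncation $(M_{ij})\mapsto(1_{i\leq j}M_{ij})$ on the $n\times n$ matrices in $\I$, and let $\tau=\sup_n\tau_n$. Note that $1\leq\tau_n\leq n^2$. Recall that $C(T)$ and $C_\perp(T)$ are the stability constants of $\delta_T(x,y)=\||Tx|-|Ty|\|$.

\begin{thm}\label{T:op}
The following hold for every ideal $\I$ as above.
\begin{enumerate}
\item Let $E$ be a normed space, let $R\geq16$, and let $T:E\to\I$ be a non-zero bounded linear map with $\|T\|C_\perp(T)\leq R$. Then
$$C(T)\leq K\min\{\tau,\log\log R\}\,C_\perp(T).$$
\item For each $n\in\N$ there is a linear map $T$ from the Hilbert space $\C^2$ into $\I$ such that $0<\|T\|C_\perp(T)\leq e^{Kn^2}$ and $C(T)\geq\frac1{16}\tau_nC_\perp(T)$.
\end{enumerate}
\end{thm}

For (1) we need two estimates for the modulus. The first is known, in the form of a Lipschitz bound, from the work of Davies \cite{D} and Kosaki \cite{K}. For the operator norm, the second is equivalent to a theorem of Aleksandrov and Peller \cite{AP}. We need it for all unitarily invariant norms, so we prove both estimates, using the standard method of Schur multipliers.

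\begin{lem}\label{L:mod}
For all $X,Y\in\I$ and $N\geq2$,
\begin{align}
\big\||X|-|Y|\big\|&\leq4\tau\|X-Y\|,\label{E:mod1}\\
\big\||X|-|Y|\big\|&\leq K(\log N)\|X-Y\|+Ke^{-N}(\|X\|+\|Y\|).\label{E:mod2}
\end{align}
\end{lem}

\begin{proof}
First let $X$ and $Y$ be invertible $n\times n$ matrices, and put $D=X^*X-Y^*Y$. For $0<\theta<1$ let
$$S=(\theta X^*X+(1-\theta)Y^*Y)^{1/2},\qquad Z=\frac{dS}{d\theta},\qquad m=\min(\theta,1-\theta).$$
Then $SZ+ZS=D$ and $|X|-|Y|=\int_0^1Z\,d\theta$. As $S$ is the modulus of the block column with entries $\sqrt\theta X$ and $\sqrt{1-\theta}\,Y$, we have $\|S\|\leq\|X\|+\|Y\|$. Set
$$G=\tfrac12S^{-1}(X+Y)^*(X-Y)\qquad\textrm{and}\qquad Q=S^{-1}DS^{-1},$$
so that $D=SG+G^*S=SQS$. Each of $\frac12(X+Y)^*(X+Y)$, $D$, and $-D$ is at most $X^*X+Y^*Y\leq S^2/m$. Hence
$$\|G\|\leq(2m)^{-1/2}\|X-Y\|\qquad\textrm{and}\qquad\|Q\|_\infty\leq1/m.$$

Work in an orthonormal basis in which $S=\diag(e^{t_1},\dots,e^{t_n})$. For a function $f$ on $\R$, let $M_f$ multiply the $(i,j)$ entry of a matrix by $f(t_i-t_j)$. Let $g(t)=(1+e^{-t})^{-1}$ and $h(t)=g'(t)=g(t)g(-t)$. Since $Z_{ij}=D_{ij}/(e^{t_i}+e^{t_j})$, the two expressions for $D$ give
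\begin{equation}\label{E:two}
Z=M_gG+(M_gG)^*=M_h(SQ+QS).
\end{equation}

For $s\in\R$, the map $M_{1_{(s,\infty)}}$ has norm at most $\tau$. To see this, list the $2n$ numbers $t_i-s$ and $t_j$ in decreasing order, with the $t_j$ first in case of ties. Place the $(i,j)$ entry of a matrix in a $2n\times2n$ zero matrix, in the row given by the position of $t_i-s$ and the column given by the position of $t_j$. This preserves norms and turns $M_{1_{(s,\infty)}}$ into triangular truncation. As $g=\int1_{(s,\infty)}h(s)\,ds$ and $\int h=1$, we obtain $\|M_g\|\leq\tau$. Thus $\|Z\|\leq2\tau(2m)^{-1/2}\|X-Y\|$, and integrating in $\theta$ proves \eqref{E:mod1}.

For \eqref{E:mod2}, we use that if $f$ is continuous and $f,\hat f\in L_1(\R)$, then
$$M_fG=\frac1{2\pi}\int\hat f(\xi)S^{i\xi}GS^{-i\xi}\,d\xi,\qquad\textrm{so that}\qquad\|M_f\|\leq\|\hat f\|_{L_1}.$$
Let $L\geq2$, and let $\phi$ be the even continuous function which is $1$ on $[0,L]$, affine on $[L,L+1]$, and $0$ on $[L+1,\infty)$. Put $f=\phi g$ and $k=(1-\phi)h$.

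We have $\|f\|_{L_1}\leq3L$, $\|f'\|_{L_1}\leq3$, and $\|f'\|_{L_2}\leq2$. Use $|\hat f(\xi)|\leq\min(3L,3/|\xi|)$ for $|\xi|\leq1$, and the Cauchy--Schwarz inequality and Plancherel's theorem for $|\xi|>1$. This gives $\|\hat f\|_{L_1}\leq K\log L$. Next, $|h'(t)|\leq h(t)\leq e^{-|t|}$ and $k$ vanishes on $[-L,L]$. Hence $\|\hat k\|_{L_1}\leq K(\|k\|_{L_2}+\|k'\|_{L_2})\leq Ke^{-L}$.

Apply $M_\phi$ to the first formula in \eqref{E:two} and $M_{1-\phi}$ to the second. We get $Z=M_fG+(M_fG)^*+M_k(SQ+QS)$, and therefore
$$\|Z\|\leq Km^{-1/2}(\log L)\|X-Y\|+Km^{-1}e^{-L}(\|X\|+\|Y\|).$$
Choose $L=N+\log(1/m)$. Then $m^{-1}e^{-L}=e^{-N}$ and $\log L\leq\log N+\log(1/m)$. Integrating in $\theta$ proves \eqref{E:mod2}.

Both estimates extend to all finite matrices by continuity. If finite matrices $X_j$ converge to $X$ in $\I$, then $(|X_j|)$ is Cauchy in $\I$ by \eqref{E:mod2}. Its limit is $|X|$, as the modulus is continuous in the operator norm. So both estimates extend to $\I$.
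\end{proof}

\begin{proof}[Proof of Theorem \ref{T:op}(1)]
Let $\beta(X,Y)=\inf_U\|X-UY\|$, where $U$ ranges over the unitaries on $\ell_2$. For finite matrices, polar decomposition with unitary factors gives $\beta(X,Y)\leq\||X|-|Y|\|$. This extends to $\I$ by continuity. As $|UY|=|Y|$, Lemma \ref{L:mod} remains true with $\beta(X,Y)$ in place of $\|X-Y\|$.

Given $x,y\in E$, take $x_o,y_o$ from Theorem \ref{T:main} with $\sigma=1/\sqrt2$, and write $d_o=d(x_o,y_o)$. Each of $d(x,y)$, $\|x_o\|$, and $\|y_o\|$ is at most $\sqrt2d_o$. By Proposition \ref{P:adm}(1),
$$\beta(Tx_o,Ty_o)\leq\beta(Tx,Ty)\leq\delta_T(x,y).$$
The pair is orthogonal, so $d_o\leq C_\perp(T)\delta_T(x_o,y_o)$. Lemma \ref{L:mod} now gives $d_o\leq4\tau C_\perp(T)\delta_T(x,y)$ and
$$d_o\leq K(\log N)C_\perp(T)\delta_T(x,y)+3KRe^{-N}d_o,$$
where we may assume that $K\geq1$. For $N=\log(6KR)$ the last term equals $d_o/2$, and the result follows.
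\end{proof}

For (2) we build a map under which the orthogonal pair $(1,1),(1,-1)$ is much better distinguished than the pairs $(t,1),(t,-1)$ with $t$ large. We then add scalar measurements which do not distinguish any of these pairs, but which distinguish all essentially different orthogonal pairs.

\begin{proof}[Proof of Theorem \ref{T:op}(2)]
We will use three standard facts about positive matrices $P_1,P_2$. First, $\|P_1^{1/2}-P_2^{1/2}\|_\infty\leq\|P_1-P_2\|_\infty^{1/2}$ by \cite[Theorem X.1.1]{Bh}. Second, $\Sigma=P_1+P_2$ and $\Delta=P_1-P_2$ satisfy $\Sigma\Delta+\Delta\Sigma=2(P_1^2-P_2^2)$. Third, if $\Sigma\geq cI$ with $c>0$, then for every matrix $W$,
\begin{equation}\label{E:lyap}
\|W\|=\Big\|\int_0^\infty e^{-t\Sigma}(\Sigma W+W\Sigma)e^{-t\Sigma}\,dt\Big\|\leq\frac{\|\Sigma W+W\Sigma\|}{2c}.
\end{equation}

Choose an $n\times n$ matrix $M$ with $\|M\|=1$ whose triangular truncation has norm $\tau_n$. Let $r=1/(12n^2)$, $\gamma=r^{2n+2}$, and $\vp=\gamma^2/16$. With $B_1=\diag(r^{2i})_{i=1}^n$ and $B_2=\diag(r^{2j+1})_{j=1}^n$, define
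$$B=\begin{pmatrix}B_1&0\\0&B_2\end{pmatrix},\qquad A=\begin{pmatrix}B_1/2&0\\0&rB_2\end{pmatrix},\qquad Z=\begin{pmatrix}0&M\\M^*&0\end{pmatrix},$$
and $D=AZ+ZA$. Then $\gamma I\leq A\leq B/2\leq I/2$, $\|Z\|_\infty\leq1$, $\|Z\|\leq2$, and $\|D\|_\infty\leq1$.

Let $Z'$ solve $BZ'+Z'B=D$. Its upper right corner has entries $m_{ij}M_{ij}$, where
$$m_{ij}=\frac{r^{2i}/2+r^{2j+2}}{r^{2i}+r^{2j+1}}.$$
Dividing through by $r^{2i}$ shows that $|m_{ij}-1/2|\leq r$ for $i\leq j$. Dividing through by $r^{2j+1}$ shows that $m_{ij}\leq2r$ for $i>j$. As $|M_{ij}|\leq1$, we obtain
\begin{equation}\label{E:Zprime}
\|Z'\|\geq\tau_n/2-2rn^2\geq\tau_n/3.
\end{equation}

Since $B^2-A^2\geq3\gamma^2I\geq\vp^2Z^2$, we may define $T_0(a,b)=aV_1+bV_2$, where
$$V_1=\begin{pmatrix}A\\0\end{pmatrix}\qquad\textrm{and}\qquad V_2=\begin{pmatrix}\vp Z\\(B^2-A^2-\vp^2Z^2)^{1/2}\end{pmatrix}.$$
We have $\|V_1\|_\infty,\|V_2\|_\infty\leq1$, and for $t\geq1$,
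$$|T_0(t,\pm1)|^2=(t^2-1)A^2+B^2\pm t\vp D.$$
Let $\Sigma_t=|T_0(t,1)|+|T_0(t,-1)|$ and $\Delta_t=|T_0(t,1)|-|T_0(t,-1)|$. Then
\begin{equation}\label{E:anti}
\Sigma_t\Delta_t+\Delta_t\Sigma_t=4t\vp D.
\end{equation}
As $t\to\infty$ we have $\Sigma_t/t\to2A$, which is positive definite. Hence \eqref{E:anti} implies that
\begin{equation}\label{E:far}
\lim_{t\to\infty}\|\Delta_t\|=\|2\vp Z\|\leq4\vp.
\end{equation}

For $t=1$ we have $\|\Sigma_1-2B\|_\infty\leq2\sqrt\vp=\gamma/2$, and so $\Sigma_1\geq\frac72\gamma I$. By \eqref{E:anti}, the matrix $W=\Delta_1-2\vp Z'$ satisfies
$$\Sigma_1W+W\Sigma_1=-2\vp\big((\Sigma_1-2B)Z'+Z'(\Sigma_1-2B)\big).$$
Thus $\|W\|\leq\frac27\vp\|Z'\|$ by \eqref{E:lyap}. Together with \eqref{E:Zprime}, this gives
\begin{equation}\label{E:near}
\|\Delta_1\|\geq\tfrac{12}7\vp\|Z'\|\geq\vp\tau_n/2.
\end{equation}

Now let $\Lambda=(K_0n/\vp)^2$, where $K_0\geq1$ is an absolute constant to be chosen. Padding with zeros, define $T:\C^2\to\I$ by
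$$T(a,b)=\Lambda\diag(a,b,a+ib)\oplus T_0(a,b).$$
For $t\geq1$ the vectors $(t,1)$ and $(t,-1)$ satisfy $d=2$, and their diagonal blocks have the same modulus. So \eqref{E:far} gives $C(T)\geq1/(2\vp)$.

We next show that $C_\perp(T)\leq8/(\vp\tau_n)$. Let $x=(a,b)$ and $y=(a',b')$ be orthogonal and scaled so that $\|x\|^4+\|y\|^4=8$. Then $d(x,y)\leq2$, and it suffices to prove that $\delta_T(x,y)\geq\vp\tau_n/4$. Suppose that this fails, so that in particular $\delta_T(x,y)\leq1$. Let $J=xx^*-yy^*$. The diagonal block of $T$ shows that each of the numbers
\begin{gather*}
J_{11}=|a|^2-|a'|^2,\qquad J_{22}=|b|^2-|b'|^2,\\
J_{11}+J_{22}+2\operatorname{Im}J_{12}=|a+ib|^2-|a'+ib'|^2
\end{gather*}
has absolute value at most $K/\Lambda$. Let $x_0=(1,1)$ and $y_0=(1,-1)$, and put
$$J_0=x_0x_0^*-y_0y_0^*=\begin{pmatrix}0&2\\2&0\end{pmatrix}.$$
Then $J$ is within $K/\Lambda$ of a real multiple of $J_0$, and $\|J\|_2^2=8=\|J_0\|_2^2$. After exchanging $x$ and $y$ if necessary, we have $\|J-J_0\|_2\leq K/\Lambda$.

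By orthogonality, $xx^*$ and $yy^*$ are the positive parts of $J$ and $-J$, and likewise for $J_0$. Taking the positive part is the nearest point projection onto the positive cone for $\|\cdot\|_2$, so it is $1$-Lipschitz. Hence $\|xx^*-x_0x_0^*\|_2$ and $\|yy^*-y_0y_0^*\|_2$ are at most $K/\Lambda$. The $2n\times2n$ matrix $|T_0x|^2$ is a linear combination of the contractions $V_i^*V_j$, whose coefficients are the entries of $xx^*$. It follows that
$$\big\||T_0x|-|T_0x_0|\big\|\leq2n\big\||T_0x|^2-|T_0x_0|^2\big\|_\infty^{1/2}\leq Kn\Lambda^{-1/2},$$
and similarly for $y$ and $y_0$. Here $K$ does not depend on $K_0$, so we may fix $K_0$ to make both bounds at most $\vp/8$. By \eqref{E:near},
$$\delta_T(x,y)\geq\big\||T_0x|-|T_0y|\big\|\geq\|\Delta_1\|-\vp/4\geq\vp\tau_n/4,$$
which is a contradiction.

We have shown that $C(T)\geq\tau_nC_\perp(T)/16$. Finally, $\|T\|\leq4\Lambda+4n$, so $\|T\|C_\perp(T)\leq Kn^2\vp^{-3}\leq e^{Kn^2}$.
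\end{proof}

To deduce Theorem \ref{T:Iop}, we use two classical estimates. For $\I=S_p$ with $1<p<\infty$ we have $\tau\leq Kp^2/(p-1)$ by \cite{GK}. For $\I=S_1$ and $\I=S_\infty$ we have $\tau_n\geq K^{-1}\log(n+1)$ by \cite{KP}.

\begin{proof}[Proof of Theorem \ref{T:Iop}]
The upper bound follows from Theorem \ref{T:op}(1). For the lower bound, let $p^*$ be the larger of $p$ and its conjugate exponent, so that $p^2/(p-1)\leq2p^*$. Given $n\in\N$, let $k$ be the integer part of $\min(n,e^{p^*})$. On the $k\times k$ matrices, the $S_p$ norm is equivalent to either the $S_1$ norm or the $S_\infty$ norm with distortion $k^{1/p^*}\leq e$. Hence in $S_p$,
$$\tau_n\geq\tau_k\geq K^{-1}\log(k+1)\geq K^{-1}\min\{p^*,\log(n+1)\}.$$
If $R$ exceeds a suitable absolute constant, apply Theorem \ref{T:op}(2) with the largest $n$ such that $e^{Kn^2}\leq R$. Then $\log(n+1)\geq\frac14\log\log R$, and the lower bound follows. For the remaining bounded range of $R$, it is enough to note that $\kappa_p(R)\geq1$, as is seen from a one dimensional domain.
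\end{proof}

\end{document}
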